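\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{SPRING can converge in expectation more slowly\\ than every computable rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SPRING is a version of proximal alternating linearized minimization (PALM) that uses variance-reduced stochastic gradients. It has been asserted that on semi-algebraic problems its iterates inherit, in expectation, the rates that the Kurdyka--\L ojasiewicz (KL) exponent gives for PALM. We disprove this and show that no weaker computable rate holds either. We construct one objective with KL exponent $1/2$: a least-squares finite sum plus a non-convex semi-algebraic regularizer with rational coefficients and compact domain. With the SAGA or SARAH estimator and batch size one, for every small constant step-size and an open set of initial points, the iterates converge linearly almost surely. Yet their expected distance to the limit eventually exceeds every computable sequence that decreases to zero.

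We then show that the KL rates can be recovered for stationarity by a modified algorithm, which evaluates the objective once per round and returns its best certified point. For finite sums with Lipschitz gradients and a semi-algebraic objective with bounded sublevel sets, it attains in expectation the rate given by the two-sided \L ojasiewicz exponent, and it keeps the $\sqrt n$ saving of SARAH. No global error bound is needed.
\end{abstract}

\section{Introduction}

Large imaging and learning problems are often non-smooth, non-convex sums of many terms. Two theories guide the design of algorithms for them. Variance reduction lowers the worst-case cost of finding an approximate critical point of a sum of $n$ terms by a factor of $\sqrt n$. The Kurdyka--\L ojasiewicz theory shows that on a fixed semi-algebraic problem, deterministic descent methods converge much faster than the worst case suggests. This paper asks whether the two benefits can be had together, in expectation.

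\subsection{Non-smooth, non-convex optimization}

We consider the problem
\begin{equation}\label{eq:problem}
\min_{z=(x,y)}\ \Big\{\Phi(z):=J(x)+F(x,y)+R(y)\Big\},\qquad F=\tfrac1n\textstyle\sum_{i=1}^nF_i,
\end{equation}
in finite dimensions, under the following assumptions.
\begin{itemize}
\item[\textbf{(A.1)}] $J$ and $R$ are proper, lower semi-continuous and bounded below.
\item[\textbf{(A.2)}] Each $F_i$ is $C^1$, and $\nabla F_i$ is $L$-Lipschitz on $\conv(\dom J)\times\conv(\dom R)$.
\item[\textbf{(A.3)}] $\underline\Phi:=\inf\Phi>-\infty$.
\end{itemize}
PALM \cite{palm} takes a proximal gradient step in $x$ and then one in $y$. If $\Phi$ is semi-algebraic with KL exponent $\theta$, bounded PALM iterates converge to a critical point. The rate is linear for $\theta\in(0,1/2]$ and $\mathcal O(k^{-(1-\theta)/(2\theta-1)})$ for $\theta\in(1/2,1)$ \cite{ab,palm}.

\subsection{Stochastic PALM}

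The SPRING algorithm of Driggs, Tang, Liang, Davies and Sch\"onlieb \cite{spring} replaces $\nabla_xF(x_k,y_k)$ and $\nabla_yF(x_{k+1},y_k)$ by estimates $v_k=(v_k^x,v_k^y)$. With a constant step-size it reads
\begin{equation}\label{eq:spring}
x_{k+1}\in\prox_{\gamma J}(x_k-\gamma v^x_k),\qquad y_{k+1}\in\prox_{\gamma R}(y_k-\gamma v^y_k).
\end{equation}
Our lower bounds need only one block and batch size one. Let $i_k$ be independent uniform indices. The SAGA estimator \cite{saga} is
\[
v_k=\nabla F_{i_k}(z_k)-\nabla F_{i_k}(\varphi_{i_k})+\tfrac1n\textstyle\sum_{i}\nabla F_i(\varphi_i),
\]
after which $\varphi_{i_k}$ is overwritten by $z_k$. Initially every $\varphi_i$ equals $z_0$. The loopless SARAH estimator \cite{l2s,sarah} starts from $v_0=\nabla F(z_0)$ and sets
\[
v_k=\begin{cases}\nabla F(z_k)&\text{with probability }1/n\text{ (a \emph{restart})},\\
v_{k-1}+\nabla F_{i_k}(z_k)-\nabla F_{i_k}(z_{k-1})&\text{otherwise.}\end{cases}
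\]
The final theorem of \cite[Section 4]{spring} concerns semi-algebraic $\Phi$, bounded iterates and sufficiently small step-sizes. It asserts that
\begin{equation}\label{eq:claim}
\E\|z_k-z^\star\|=\begin{cases}\mathcal O(\tau^k)\text{ for some }\tau<1,&\theta\in(0,1/2],\\
\mathcal O\big(k^{-\frac{1-\theta}{2\theta-1}}\big),&\theta\in(1/2,1).\end{cases}
\end{equation}

\subsection{Contributions}

\paragraph{No computable rate}
Our main result, Theorem \ref{thm:main}, concerns a single objective. Its components are convex quadratics, and its regularizer is non-convex and semi-algebraic, with rational coefficients and compact domain. The objective has two critical points and KL exponent $1/2$. For both estimators above, every $\gamma\le1/(16n)$, and an open set of initial points that depends on $\gamma$:
\begin{itemize}
\item $z_k$ converges linearly to a critical point $z^\star$, almost surely;
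\item for every computable sequence $\epsilon_k\downarrow0$, both $\E\|z_k-z^\star\|$ and $\E[\Phi(z_k)-\Phi(z^\star)]$ are at least $\epsilon_k$ for all large $k$.
\end{itemize}
A function with KL exponent $1/2$ also has every larger exponent, so both cases of \eqref{eq:claim} fail. Neither a smaller step-size nor a weaker rate, such as $1/\log\log k$ or the reciprocal of the inverse Ackermann function, repairs the assertion.

The mechanism is specific to variance reduction. The estimator's error tends to zero, but its memory can make the error large \emph{relative to the current step}. A non-convex proximal map turns these errors into discrete choices. In our example the choices carry out a random search for solutions of a Diophantine equation, while the iterates approach a saddle point.

\paragraph{A smooth example}
The failure of \eqref{eq:claim} does not require an unusual regularizer. Theorem \ref{thm:well} treats SARAH on the double well $(y^2-1)^2/4$ over $[-2,2]$, split into three components. Any prescribed rate is violated along a subsequence, for a dense $G_\delta$ set of initial points in an interval.

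\paragraph{KL rates for a monitored algorithm}
Section \ref{sec:monitor} modifies SPRING-SARAH by adding an objective test and returning the best certified point. Suppose that on the initial sublevel set
\[
\dist(0,\partial\Phi(z))\ge\mu\,\dist(\Phi(z),V)^\theta
\]
for a finite set $V$. If $\Phi$ is semi-algebraic and that sublevel set is bounded, this holds for some $V$, $\mu$ and $\theta\in[1/2,1)$. For small $\epsilon$, the expected number of component evaluations needed to find $z$ with $\dist(0,\partial\Phi(z))\le\epsilon$ is then
\[
\mathcal O\Big(|V|\big(n+\tfrac{\sqrt nL}{\mu^2}\big)\log\tfrac1\epsilon\Big)\ \text{ if }\theta=\tfrac12,\qquad
\mathcal O\Big(|V|\big(n\log\tfrac1\epsilon+\sqrt nL\mu^{-\frac1\theta}\epsilon^{-\frac{2\theta-1}{\theta}}\big)\Big)\ \text{ if }\theta>\tfrac12 .
\]
The algorithm does not use $V$, $\mu$, $\theta$ or $\epsilon$. This guarantee concerns stationarity only, not the distance to a limit.

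\subsection{Prior Art}

The proof of \eqref{eq:claim} relies on a KL inequality in expectation. Zhang \cite{zhang} pointed out that the constants in that inequality depend on the iteration, and gave a counterexample to it for a process satisfying abstract descent and relative-error conditions. Our results concern the rates themselves, for the actual SAGA and SARAH iterations. Almost sure convergence under the KL property is studied, with additional hypotheses, in \cite{frc,zhang}.

Rates in expectation are known under \emph{global} error bounds or gradient domination \cite{spring,fehk,page,yang}. Such conditions correspond to $V=\{\underline\Phi\}$ and exclude saddle points. Peng, Tang and Jia \cite{ptj} prove tight oracle lower bounds for smooth finite sums, with and without the Polyak--\L ojasiewicz condition. Theorem \ref{thm:monitor} allows several critical values and non-convex regularizers. It combines the variance estimate of SARAH and SPIDER \cite{spider,sarah} with an acceptance test of the kind used for probabilistic models \cite{cs}.

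Du \emph{et al.} \cite{du} showed that gradient descent can need exponential time to pass a chain of saddle points. Our construction draws instead on two ideas from computability theory. The first is that matrix products can encode undecidable problems \cite{bell,paterson}. The second is that computable increasing approximations to Chaitin's number converge very slowly \cite{chaitin,dh}. The proof of Theorem \ref{thm:well} is a category argument of the classical Liouville type.

\section{Preliminaries}

\paragraph{Notation}
Norms are Euclidean, or Frobenius for matrix variables. We write $\partial$ for the limiting subdifferential and $u_+=\max\{u,0\}$. When a proximal map has several values, one is chosen by an arbitrary rule depending on the past. The error of the estimator is
\[
\xi_k:=v_k-\big(\nabla_xF(x_k,y_k),\nabla_yF(x_{k+1},y_k)\big).
\]

\paragraph{Kurdyka--\L ojasiewicz property}
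The function $\Phi$ has \emph{KL exponent} $\theta$ if each $\bar z\in\dom\partial\Phi$ admits $c,\eta>0$ such that $\dist(0,\partial\Phi(z))\ge c(\Phi(z)-\Phi(\bar z))^\theta$ whenever $\|z-\bar z\|<\eta$ and $0<\Phi(z)-\Phi(\bar z)<\eta$. We also use a two-sided version on a sublevel set:
\begin{equation}\label{eq:loj}
\dist(0,\partial\Phi(z))\ge\mu\,\dist(\Phi(z),V)^\theta\qquad\text{whenever }\Phi(z)\le\Phi_0 .
\end{equation}
Here $V\subset\R$ is finite and non-empty, $\mu>0$, and $\theta\in[1/2,1)$. This inequality also restricts $\Phi$ below its critical values, so its exponent may be larger than the KL exponent.

\paragraph{Computability}
A \emph{computable rate} is a computable, non-increasing sequence of positive rationals that tends to zero. We use two classical results, with $0\in\N$.
\begin{itemize}
\item (Davis--Putnam--Robinson--Matiyasevich; see \cite{davis}.) For every computably enumerable $S\subset\N^2$ there is an integer polynomial $P$ such that $(p,q)\in S$ if and only if $P(p,q,\cdot)$ has a zero in natural numbers.
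\item (Chaitin, Solovay; see \cite{chaitin} and \cite[Chapter 6]{dh}.) There is a real $\Omega$ with the following two properties. The rationals below $\Omega$ form a computably enumerable set. For every computable sequence of rational intervals of finite total length, $\Omega$ lies in only finitely many of them.
\end{itemize}
After an increasing rational affine map, we may assume $\Omega\in(1/3,2/3)$.

\subsection{Elementary Lemmas}

The first lemma collects two standard estimates; compare \cite[Sections 2 and 4]{spring}.

\begin{lemma}[Descent and certificate]\label{lem:descent}
If $z_k\in\dom\Phi$, a step of \eqref{eq:spring} satisfies
\[
\Phi(z_{k+1})\le\Phi(z_k)+\tfrac1{8L}\|\xi_k\|^2-\big(\tfrac1{2\gamma}-\tfrac{5L}2\big)\|z_{k+1}-z_k\|^2 .
\]
The \emph{certificate} $A_{k+1}:=(z_k-z_{k+1})/\gamma+\nabla F(z_{k+1})-v_k$ belongs to $\partial\Phi(z_{k+1})$, and
$\|A_{k+1}\|\le(1/\gamma+2L)\|z_{k+1}-z_k\|+\|\xi_k\|$.
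\end{lemma}

\begin{proof}
Put $d=x_{k+1}-x_k$. Comparing $x_{k+1}$ with $x_k$ in the proximal problem gives $J(x_{k+1})\le J(x_k)-\langle v_k^x,d\rangle-\|d\|^2/(2\gamma)$. Add the quadratic upper bound for $F$, and use $|\langle\xi_k^x,d\rangle|\le\|\xi_k^x\|^2/(8L)+2L\|d\|^2$. Doing the same for $y$ proves the first claim. The optimality conditions of the two proximal problems give $A_{k+1}\in\partial\Phi(z_{k+1})$, and (A.2) gives the bound on its norm.
\end{proof}

\begin{lemma}\label{lem:tame}
If $\Phi$ is semi-algebraic and $\{\Phi\le\Phi_0\}$ is non-empty and bounded, then \eqref{eq:loj} holds for some $V$, $\mu$ and $\theta$.
\end{lemma}

\begin{proof}
We use the non-smooth \L ojasiewicz inequality \cite[Theorem 14]{bdls}, in which the desingularizing function may be taken to be a power when $\Phi$ is semi-algebraic. For each $r\in\R$ it gives $\eta_r\in(0,1)$, $\mu_r>0$ and $\theta_r\in[1/2,1)$ such that $\dist(0,\partial\Phi(z))\ge\mu_r|\Phi(z)-r|^{\theta_r}$ for all $z$ in our bounded set with $|\Phi(z)-r|<\eta_r$. Cover $[\underline\Phi,\Phi_0]$ by finitely many intervals $(r-\eta_r,r+\eta_r)$. Let $V$ consist of their centres, and take the smallest $\mu_r$ and the largest $\theta_r$.
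\end{proof}

\begin{lemma}[Slow approximation]\label{lem:omega}
Let $\Omega_k<\Omega$ be a computable non-decreasing sequence of rationals, and let $(\delta_k)$ be a computable rate. Then $\Omega-\Omega_k\ge\delta_k$ for all large $k$.
\end{lemma}

\begin{proof}
Let $k_i$ be the least $k$ with $\delta_k\le2^{-i}$. If $k_i\le k<k_{i+1}$ and $\Omega-\Omega_k<\delta_k$, then $\Omega\in(\Omega_{k_{i+1}},\Omega_{k_{i+1}}+2^{-i})$. These intervals form a computable sequence of finite total length. Hence this happens for only finitely many $i$, and so for only finitely many $k$.
\end{proof}

\section{No Computable Rate under the KL Property}\label{sec:main}

The variable in this section is a single block $z=(s,W,t)$, consisting of a \emph{selector}, a \emph{register} and a \emph{flag}. Sampling errors move the selector between coordinate axes. Each move multiplies the register by an integer matrix, up to scale. The flag stays at zero until the register holds a solution of a certain equation, and then it grows to one.

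\subsection{The objective}

\paragraph{The test}
Fix $m\ge3$ and an integer polynomial $P(\nu_2,\dots,\nu_m)$ such that, for $\nu_2,\nu_3\in\N$,
\begin{equation}\label{eq:dioph}
\nu_3\ge1\ \text{ and }\ \nu_2/\nu_3<\Omega\quad\Longleftrightarrow\quad P(\nu_2,\dots,\nu_m)=0\ \text{ for some }\nu_4,\dots,\nu_m\in\N .
\end{equation}
Let $\mathcal N=\{(\nu_0,\dots,\nu_m)\in\N^{m+1}:\nu_0=1\}$. We write $P(\nu)$ for $P(\nu_2,\dots,\nu_m)$, and $[\nu,\alpha\nu]$ for the matrix with columns $\nu$ and $\alpha\nu$.

Let $Y\in\R^{(m+1)\times2}$ have rows indexed from $0$. In the polynomial $\nu_2-\alpha\nu_3-\nu_2P(\nu)^2$, substitute $\nu_i=Y_{i1}/Y_{01}$ and $\alpha=Y_{02}/Y_{01}$, and clear denominators with a power of $Y_{01}$. This gives a homogeneous polynomial $T(Y)$ of degree at least two. Since $P(\nu)$ is an integer, for $\nu\in\mathcal N$, $\alpha\ge0$ and $c>0$ we have
\begin{equation}\label{eq:test}
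T(c[\nu,\alpha\nu])>0\quad\Longleftrightarrow\quad P(\nu)=0\ \text{ and }\ \nu_2/\nu_3>\alpha .
\end{equation}

\paragraph{The matrices}
Let $f_0,\dots,f_m$ be the standard basis of $\R^{m+1}$. Define
\[
\nu^\circ=f_0+f_1,\qquad \Pi=\nu^\circ(\nu^\circ)^\top,\qquad S_i=I+f_if_1^\top\quad(2\le i\le m).
\]
Both $S_i$ and $S_i^\top$ map $\mathcal N$ into itself and at most double the $\ell_\infty$ norm. The \emph{reset} $\Pi$ maps each element of $\mathcal N$ to a positive multiple of $\nu^\circ$.

There are $N=m+2$ \emph{modes} $a\in\{0,\dots,m+1\}$. The matrix $M_{ba}$ attached to a move from $a$ to $b\ne a$ is
\[
M_{i1}=S_i,\quad M_{1i}=S_i^\top\quad(2\le i\le m),\qquad M_{0,m+1}=M_{m+1,0}=\Pi,\qquad M_{ba}=I\ \text{ otherwise}.
\]
The following loops therefore have the products shown:
\begin{equation}\label{eq:loops}
1\to i\to m+1\to1:\ S_i,\qquad 1\to m+1\to i\to1:\ S_i^\top,\qquad 1\to m+1\to0\to1:\ \Pi .
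\end{equation}

Consider the block matrix with diagonal blocks $I$ and off-diagonal blocks $M_{ba}/(2N)$. It is symmetric and rational. It is positive definite because each $M_{ba}$ has operator norm at most $2$. By an $LDL^\top$ factorization and the four-square theorem, it is the Gram matrix of rational vectors. Thus there are matrices $U_a\in\mathbb Q^{D\times(m+1)}$ with
\begin{equation}\label{eq:gram}
U_a^\top U_a=I,\qquad U_b^\top U_a=\tfrac1{2N}M_{ba}\quad(a\ne b).
\end{equation}
The subspaces $K_a=\{U_aY:Y\in\R^{(m+1)\times2}\}$ meet pairwise only at $0$. The projection of $W$ onto $K_a$ is $U_aU_a^\top W$.

\paragraph{The regularizer and the components}
Put $g_0(W)=c_0\,(T(U_0^\top W)_+)^2$, and $g_a=0$ for $a\neq0$. Choose the rational $c_0>0$ so small that $\nabla g_0$ is $\frac12$-Lipschitz on the unit ball. On that ball,
\begin{equation}\label{eq:g}
\|\nabla g_a(W)\|\le\tfrac12\|W\|,\qquad 0\le g_a(W)\le\tfrac14\|W\|^2 .
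\end{equation}
Let $e_0,\dots,e_{m+1}$ be the standard basis of $\R^N$. On the compact convex set
\[
C_a=\{re_a:0\le r\le1\}\times\{W\in K_a:\|W\|\le1\}\times[0,1],
\]
define
\[
J(s,W,t)=\tfrac12\|s\|^2+\|W\|^{3/2}-\tfrac12t^2-t\,g_a(W).
\]
These definitions agree on intersections, where $s=0$ and $W=0$. Set $J=+\infty$ outside $\bigcup_aC_a$. There are $n=\binom N2$ components, one for each pair of modes:
\[
F_{\{a,b\}}(z)=\tfrac\lambda2(s_a-s_b)^2,\qquad \lambda=(2N)^{-2n}/600 .
\]
The objective $\Phi=J+F$ is semi-algebraic over $\mathbb Q$ and satisfies (A.1)--(A.3) with $L=2\lambda$.

\begin{lemma}[KL exponent]\label{lem:kl}
The critical points of $\Phi$ are $(0,0,0)$ and the global minimizer $(0,0,1)$. Inequality \eqref{eq:loj} holds on $\dom\Phi$ with $V=\{0,-\frac12\}$ and $\mu=\theta=\frac12$. In particular, $\Phi$ has KL exponent $1/2$.
\end{lemma}

\begin{proof}
Let $\Phi_a$ equal $\Phi$ on $C_a$ and $+\infty$ elsewhere. It is a $C^1$ function plus the indicator of a convex set. A Fr\'echet subgradient of $\Phi$ at a point of $C_a$ is also one of $\Phi_a$. Passing to limits, every $\zeta\in\partial\Phi(z)$ lies in $\partial\Phi_a(z)$ for some $a$.

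Test $\zeta$ against the feasible directions $(-s,0,0)$, $(0,-W,0)$ and, when $t<1$, $(0,0,1)$. With \eqref{eq:g} this gives
\begin{equation}\label{eq:slopes}
\|\zeta\|\ge\|s\|,\qquad\|\zeta\|\ge\|W\|^{1/2},\qquad\|\zeta\|\ge t\ \text{ if }t<1 .
\end{equation}
Also $0\le\Phi(z)+t^2/2\le\|s\|^2+\|W\|$. Hence $\dist(\Phi(z),V)\le\frac52\|\zeta\|^2$, which gives \eqref{eq:loj}.

By \eqref{eq:slopes} there are no critical points other than the two listed. Both are critical because $\Phi\ge-t^2/2$. The KL inequality at these points follows from \eqref{eq:loj}, and it is automatic at non-critical points.
\end{proof}

\subsection{The iterates}

Fix $0<\gamma\le1/(16n)$. Since $L$ is so small, all these step-sizes satisfy the hypotheses of \cite[Section 4]{spring}.

Let $Y^\circ$ have row $2$ equal to $(1,0)$, row $3$ equal to $(1,1)$, and all other rows zero. Let $\mathcal U_\gamma$ be the set of initial points with
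\[
\|s_0-\tfrac12e_1\|<\tfrac18,\qquad t_0\le0,\qquad\|W_0\|<\tfrac{\gamma^2}{32N},\qquad U_1^\top W_0=cY^{\rm in},
\]
where $c>0$ and every entry of $Y^{\rm in}-Y^\circ$ has absolute value less than $1/10$. This set has non-empty interior, and it contains rational points of $\dom\Phi$. From now on $z_0\in\mathcal U_\gamma$.

Both estimators vanish in the $W$ and $t$ coordinates, so we regard $v_k$ as a vector in $\R^N$. Its entries sum to zero, because this is true of every component gradient. Each iterate $z_k$ with $k\ge1$ solves the proximal problem over some piece $C_{a_k}$. We call $a_k$ its mode and write $s_k=r_ke_{a_k}$. A time $k\ge1$ is \emph{idle} if $t_k=0$.

\begin{lemma}[One iteration]\label{lem:step}
Write $w=s_k-\gamma v_k$, $a=a_{k+1}$ and $Y=U_a^\top W_k$.
\begin{enumerate}
\item We have $r_{k+1}=\min\{1,(w_a)_+/(1+\gamma)\}$ and $\|W_{k+1}\|\le\|W_k\|/(2N)$. For $k\ge1$,
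\begin{equation}\label{eq:flag}
t_{k+1}=\min\Big\{1,\frac{t_k+\gamma g_a(W_{k+1})}{1-\gamma}\Big\}.
\end{equation}
\item Suppose $t_k\le0$. If $a\ne0$ or $T(Y)\le0$, then $t_{k+1}=0$ and $W_{k+1}$ is a positive multiple of $U_aY$. If $t_k=0$, $a=0$ and $T(Y)>0$, then $t_{k+1}>0$.
\item Time $1$ is idle, with $a_1=1$ and $r_1\ge1/4$. At every idle time $k$,
\begin{equation}\label{eq:select}
w_{a}>0.9\max\nolimits_bw_b>0,\qquad r_{k+1}\ge r_k/(2N).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
On each piece $C_b$, the proximal problem separates into a problem in $s$ and a problem in $(W,t)$. The first has optimal value
\[
\frac{\|w\|^2-\psi(w_b)}{2\gamma},\qquad\text{where }\ \psi(u)=\max_{0\le r\le1}\{2ru-(1+\gamma)r^2\}.
\]
Its solution gives the formula for $r_{k+1}$. The second problem is strongly convex, because $t^2/2+tg_b(W)$ has a $2$-Lipschitz gradient on the feasible set and $1/\gamma>2$. Optimality in $t$ gives \eqref{eq:flag}.

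Optimality in the direction $-W_{k+1}$, together with \eqref{eq:g}, gives $\gamma\|W_{k+1}\|^{3/2}\le\langle W_k,W_{k+1}\rangle$. Hence $\|W_{k+1}\|\le\|W_k\|^2/\gamma^2$. Induction from $\|W_0\|<\gamma^2/(32N)$ completes Claim 1.

For Claim 2, let $\widehat W$ be the minimizer on piece $a$ when $t$ is held at zero. It is a positive multiple of the projection $U_aY$, since $\|\cdot\|^{3/2}$ is radial and has zero derivative at the origin. If $g_a(\widehat W)=0$, then $(\widehat W,0)$ satisfies the optimality conditions of the strongly convex problem, so it is the solution. If $t_k=0$ and $g_a(\widehat W)>0$, then $t_{k+1}=0$ would force $W_{k+1}=\widehat W$, contradicting \eqref{eq:flag}.

For Claim 3, suppose $t_k\le0$ and subtract $t_k^2/(2\gamma)$ from the $(W,t)$ problem. Its optimal value on any piece then lies in $[0,\|W_k\|^2/(2\gamma)]$. The lower bound follows from \eqref{eq:g}, and the upper bound from the feasible point $(0,0)$. Therefore
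\begin{equation}\label{eq:compare}
\psi(w_a)\ge\max\nolimits_b\psi(w_b)-\|W_k\|^2 .
\end{equation}
At $k=0$ we have $w_1\ge1/3$ and $w_b\le1/6$ for $b\ne1$. So \eqref{eq:compare} forces $a_1=1$, and then $r_1\ge1/4$ and $t_1=0$.

By \eqref{eq:flag}, all times between $1$ and an idle time $k$ are idle. By induction and Claim 1, we may assume $r_k>0$ and $\|W_k\|\le r_k/(8N)$. The entries of $w$ sum to $r_k$, so $\bar w:=\max_bw_b\ge r_k/N$. Thus $\psi(\bar w)\ge r_k^2/(2N^2)\ge32\|W_k\|^2$. The function $\psi$ is convex and non-decreasing, with $\psi(0)=0$. Hence \eqref{eq:compare} gives
\[
\psi(w_a)>0.9\,\psi(\bar w)\ge\psi(0.9\,\bar w).
\]
It follows that $w_a>0.9\,\bar w$, and Claim 1 gives $r_{k+1}\ge r_k/(2N)$.
\end{proof}

\begin{lemma}[Almost sure convergence]\label{lem:as}
Almost surely $\|z_k-z^\star\|=\mathcal O((1-\gamma/4)^k)$, where $z^\star=(0,0,t^\star)$. Here $t^\star=1$ if the flag ever becomes positive, and $t^\star=0$ otherwise.
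\end{lemma}

\begin{proof}
By \eqref{eq:flag}, $t_k=t^\star$ for all large $k$. By Lemma \ref{lem:step}, $\|W_k\|\le(2N)^{-k}$. It remains to treat the selector.

Put $X_k=\E\|s_k\|$ and $\tau=1-\gamma/2\ge1-1/(2n)$. We prove $X_k\le\tau^k$ by induction; it holds at $k=0$. Suppose that it holds up to time $k$.

For SAGA, let $m_j$ be the expected average norm of the stored selectors at time $j$. Then $m_{j+1}=(1-1/n)m_j+X_j/n$, which gives $m_k\le2\tau^k$. Therefore $\E\|v_k\|\le L(X_k+2m_k)\le5L\tau^k$. For SARAH,
\[
\E\|v_{j+1}\|\le(1-1/n)\E\|v_j\|+L(X_j+X_{j+1}),
\]
which gives $\E\|v_k\|\le4nL\tau^k$.

In both cases $\E\|v_k\|\le\tau^k/4$, so $X_{k+1}\le\tau^k(1+\gamma/4)/(1+\gamma)\le\tau^{k+1}$. Consequently $\sum_k(1-\gamma/4)^{-k}\|s_k\|$ has finite expectation.
\end{proof}

The next lemma shows that the samples can produce any sequence of modes. For SARAH, call every idle time \emph{fresh}. For SAGA, call an idle time $k$ fresh if all stored selectors have norm at most $(2N)^nr_k$. Time $1$ is fresh in both cases.

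\begin{lemma}[Steering]\label{lem:steer}
There is an integer $K=K(\gamma)$ with the following property. By prescribing at most $K$ consecutive samples as functions of the past, one can do each of the following, unless the flag becomes positive on the way.
\begin{enumerate}
\item From any idle time, reach a fresh time.
\item From a fresh time in mode $a$, reach a fresh time in any given mode $b\ne a$, changing mode exactly once.
\end{enumerate}
\end{lemma}

The proofs for SAGA and SARAH are in Appendices \ref{app:saga} and \ref{app:sarah}. For SARAH, a sample includes the decision whether to restart. Each possible sample has probability at least $1/(2n)$. So each prescription in Lemma \ref{lem:steer} is followed with conditional probability at least $\pi:=(2n)^{-K}$.

\subsection{The lower bound}

\begin{theorem}[No computable rate]\label{thm:main}
Apply SPRING to the objective above, with the SAGA or SARAH estimator of Section~1.2, a constant step-size $\gamma\in(0,1/(16n)]$, and $z_0\in\mathcal U_\gamma$. The iterates are uniformly bounded, and almost surely they converge linearly to a random critical point $z^\star$. However, for every computable rate $(\epsilon_k)$ and all sufficiently large $k$,
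\[
\E\|z_k-z^\star\|\ge\epsilon_k,\qquad
\E[\Phi(z_k)-\Phi(z^\star)]\ge\epsilon_k,\qquad
\sum_{j\ge k}\PP\big(\dist(0,\partial\Phi(z_j))\ge\tfrac14\big)\ge\epsilon_k .
\]
\end{theorem}

\begin{proof}
The first assertions follow from compactness of $\dom\Phi$ and Lemma \ref{lem:as}. For the rest, we bound
\[
p_k:=\PP(t_k=0,\ t^\star=1)
\]
from below. By Lemma \ref{lem:step} and \eqref{eq:gram}, at idle times $W_k$ is a positive multiple of $U_{a_k}Y_k$, where $Y_1=Y^{\rm in}$. The matrix $Y_k$ stays fixed while the mode stays fixed. It is multiplied on the left by $M_{ba}$ when the mode changes from $a$ to $b$.

\emph{Step 1: storing a number just below $\Omega$.}
Fix integers $\ell\ge6$ and $0\le j\le\ell$. Starting at time $1$, use the loops \eqref{eq:loops} to apply $S_2^\top$ exactly $\ell-j$ times and $S_3^\top$ exactly $j$ times. Then move $1\to m+1\to0$, which applies $\Pi$. The flag stays at zero before the last move, because mode $0$ is not visited. The resulting matrix is
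\[
\nu^\circ\big(f_0+f_1+(\ell-j)f_2+jf_3\big)^\top Y^{\rm in}=\ell\,[\,u_1\nu^\circ,\ u_2\nu^\circ\,].
\]
Here $u_1$ and $u_2$ are affine functions of $\beta=j/\ell\in[0,1]$. The bounds on $Y^{\rm in}$ give
\[
0.8<u_1<1.2,\quad|u_2|<1.2,\quad|u_1'|<0.2,\quad|u_2'|<1.2,\quad u_2(0)<0.2,\quad u_2(1)>0.8 .
\]
Thus $\alpha=u_2/u_1$ is less than $1/4$ at $\beta=0$, is greater than $2/3$ at $\beta=1$, and satisfies $|\alpha'|<2$. We can therefore choose $j$ so that
\begin{equation}\label{eq:alpha}
0<\Omega-2/\ell<\alpha<\Omega .
\end{equation}
The resulting matrix is a positive multiple of $[\nu^\circ,\alpha\nu^\circ]$. The polynomial $T$ vanishes there, so the flag is still zero after the last move.

Let $E_\ell$ be the event that the samples follow the prescriptions for these $3\ell+2$ moves. Then $\PP(E_\ell)\ge\pi^{3\ell+2}$.

\emph{Step 2: the flag cannot rise early.}
Work on $E_\ell$, after the moves of Step 1. Every later multiplication acts on the left, so it cannot change the ratio $\alpha$ of the two columns. Whatever the later samples are, the matrix $Y=U_{a_k}^\top W_{k-1}$ of Lemma \ref{lem:step} has the form
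\[
c[\nu,\alpha\nu],\qquad c>0,\quad\nu\in\mathcal N,\quad\|\nu\|_\infty\le2^k,
\]
as long as $t_{k-1}=0$. Define
\[
\Omega_k=\max\big(\{0\}\cup\{\nu_2/\nu_3:\ \nu\in\mathcal N,\ \|\nu\|_\infty\le2^k,\ P(\nu)=0\}\big).
\]
This sequence is computable and non-decreasing, and $\Omega_k<\Omega$ by \eqref{eq:dioph}. By \eqref{eq:test} and Lemma \ref{lem:step}, if $\alpha\ge\Omega_k$ then $t_k=0$ on $E_\ell$.

\emph{Step 3: the flag rises eventually.}
Since $\alpha<\Omega$, there is $\nu^*\in\mathcal N$ with $\nu^*_1=1$, $P(\nu^*)=0$ and $\nu_2^*/\nu_3^*>\alpha$. From any later idle time, consider the following moves. Reach a fresh time and go to mode $1$. Apply $\Pi$, then apply each $S_i$ exactly $\nu_i^*$ times, and finally move to mode $0$.

If the flag has not risen earlier, the matrix tested at the last move is a positive multiple of $[\nu^*,\alpha\nu^*]$, so the flag rises then. The length of this prescription is bounded above, and its conditional probability is bounded below, independently of the starting time and state. Repeating the attempt shows that $t^\star=1$ almost surely on $E_\ell$.

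\emph{Step 4: conclusion.}
Take $\ell=\max\{6,\lceil2/(\Omega-\Omega_k)\rceil\}$. Then $\alpha>\Omega_k$ by \eqref{eq:alpha}, and Steps 1--3 give
\[
p_k\ge\pi^{3\ell+2}\ge\exp\big(-C/(\Omega-\Omega_k)\big)
\]
for a constant $C=C(\gamma)$. Given a computable rate $(\epsilon_k)$, apply Lemma \ref{lem:omega} with
\[
\delta_k=\Big(1+\Big\lfloor\sqrt{(\log_2(1/\epsilon_k))_+}\Big\rfloor\Big)^{-1}.
\]
Since $1/\delta_k=o(\log(1/\epsilon_k))$, we obtain $p_k\ge2\epsilon_k$ for all large $k$.

On the event defining $p_k$, we have $\|z_k-z^\star\|\ge1$ and $\Phi(z_k)-\Phi(z^\star)\ge1/2$. Off this event the objective difference is still non-negative, because $\Phi(z_k)\ge-t_k^2/2\ge-(t^\star)^2/2$. This proves the first two bounds.

Finally, by \eqref{eq:g} and \eqref{eq:flag}, the flag cannot jump over $[1/4,3/4]$. On the same event it therefore visits this interval at some time $j\ge k$. At that time $\dist(0,\partial\Phi(z_j))\ge1/4$ by \eqref{eq:slopes}, which proves the third bound.
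\end{proof}

\begin{remark}
The third bound shows that changing the error measure at the last iterate does not restore the KL rates. On this objective, neither $\E\dist(0,\partial\Phi(z_k))$ nor $\E\dist(0,\partial\Phi(z_k))^2$ is $\mathcal O(k^{-1-\delta})$ for any $\delta>0$. Neither is even $\mathcal O(1/(k\log^2k))$.
\end{remark}

\section{A Smooth Example}

We now take one scalar variable $y$, constrained to $[-2,2]$, and three components:
\[
F(y)=\tfrac14(y^2-1)^2,\qquad F_1(y)=\tfrac12y^2,\qquad F_2(y)=y^2,\qquad F_3=3F-F_1-F_2 .
\]
Here $L=30$. The critical points $-1,0,1$ are non-degenerate, so the KL exponent is $1/2$.

\begin{theorem}\label{thm:well}
Use the SARAH estimator of Section~1.2 with a constant step-size $0<\gamma\le1/180$. Then $y_k$ converges almost surely to some $y^\star\in\{-1,0,1\}$. For every positive sequence $\epsilon_k\to0$, there is a dense $G_\delta$ set of initial points in $(\sqrt2,\sqrt3)$ for which
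\[
\limsup_{k\to\infty}\ \E|y_k-y^\star|/\epsilon_k=\infty .
\]
\end{theorem}

\begin{proof}
Let $\E_k$ denote expectation given all samples up to and including iteration $k$. When there is no restart, the increment of the error is centred. Hence $\E_k\xi_{k+1}^2\le\frac23(\xi_k^2+L^2|y_{k+1}-y_k|^2)$. By Lemma \ref{lem:descent}, the non-negative quantity $\Psi_k=\Phi(y_k)+\xi_k^2/(2L)$ satisfies
\[
\E_k\Psi_{k+1}\le\Psi_k-\tfrac1{24L}\xi_k^2-\tfrac L6|y_{k+1}-y_k|^2 .
\]
So the errors and the steps tend to zero almost surely. All cluster points are then critical, and they form a connected set. It follows that $y_k\to y^\star$ and $\Psi_k\to\Phi(y^\star)$.

At a restart with $|y_k|\in[1/2,1]$ we have $\Psi_k\le9/64$, whereas $\Phi(0)=1/4$. By the supermartingale property, the conditional probability that $y^\star\neq0$ is then at least $7/16$.

\emph{Leaving the origin.}
Suppose that a restart occurs at time $j$ with $0<y_j<1/2$; negative $y_j$ is symmetric. An update without restart multiplies $v_k$ by a number in $[1-\gamma L,1+\gamma L]$. Induction gives $-Ly_k\le v_k<0$, and hence $y_k<y_{k+1}\le2y_k$, as long as $y_k<1/2$. Each restart multiplies $y_k$ by at least $1+3\gamma/4$. Therefore the iterates reach $[1/2,1]$ almost surely, and with probability $1/3$ a restart occurs on arrival.

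Including the probability of the restart at time $j$, we obtain the following. If $k\ge j$ and the samples before time $j$ give $0<|y_j|<2^{-k-1}$, then the conditional expectation of $|y_k-y^\star|$ is at least
\begin{equation}\label{eq:late}
\tfrac12\cdot\tfrac13\cdot\tfrac13\cdot\tfrac7{16}=\tfrac7{288}.
\end{equation}

\emph{Landing near the origin.}
Let $y_0\in(\sqrt2,\sqrt3)$. Suppose that iterations $1,\dots,j-1$ have no restart and use the indices $\omega=(i_1,\dots,i_{j-1})\in\{1,2\}^{j-1}$. This has probability $(2/9)^{j-1}$. Since $F_i''=i$ for $i=1,2$,
\[
y_j=y_0\big(1-b_\omega(y_0^2-1)\big),\qquad b_\omega=\gamma\sum_{l=0}^{j-1}\prod_{r=1}^{l}(1-\gamma i_r)\in(0,1).
\]
The same formula for each prefix of $\omega$ shows that the constraint is inactive.

We can write $b_\omega=h_{i_1}\circ\dots\circ h_{i_{j-1}}(\gamma)$, where $h_i(u)=\gamma+(1-\gamma i)u$. These two contractions map $[1/2,1]$ onto $[(1+\gamma)/2,1]$ and $[1/2,1-\gamma]$, which together cover $[1/2,1]$. So every point of $[1/2,1]$ is a limit of numbers $b_\omega$. Consequently the simple zeros $y_\omega=(1+1/b_\omega)^{1/2}$ of the maps $y_0\mapsto y_j$ are dense in $(\sqrt2,\sqrt3)$.

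For each $\omega$ and each integer $M$, choose $k\ge\max\{j,M\}$ with $M\epsilon_k\le\frac7{288}(2/9)^{j-1}$. Let $O_{\omega,M}$ be the open set of $y_0\in(\sqrt2,\sqrt3)$ for which $0<|y_j|<2^{-k-1}$ along $\omega$. By \eqref{eq:late}, $\E|y_k-y^\star|\ge M\epsilon_k$ on this set. The union $\bigcup_\omega O_{\omega,M}$ is open and dense. Intersecting over $M$ and applying Baire's theorem finishes the proof.
\end{proof}

\section{Convergence Rates of Monitored SPRING}\label{sec:monitor}

In both examples the iterates come very close to a critical point and leave it much later. Algorithm \ref{alg:monitor} keeps the best point it has certified. It also tests the objective, so that the values at its restart points never increase.

\begin{algorithm}[ht]
\caption{Monitored SPRING}\label{alg:monitor}
\begin{algorithmic}
\STATE \textbf{Initialize:} an anchor $\bar z\in\dom\Phi$, a target $\delta=\delta_0>0$, $q=\lceil\sqrt n\rceil$, and $\gamma=1/(13L)$.
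\STATE Record the result of one PALM step from $\bar z$, together with its certificate.
\FOR{round $k=1,2,\dots$}
\STATE Run \eqref{eq:spring} from $z_0=\bar z$. Use exact partial gradients in the first step. Afterwards use the SARAH recursion without restarts, drawing an independent uniform batch of size $q$ for each block.
\STATE Put $D_l=\sum_{j<l}\|z_{j+1}-z_j\|^2$, and stop at the first index $Q$ with $Q=q$ or $D_Q\ge\delta/L$.
\STATE If $D_Q\ge\delta/L$, let $z^+=z_Q$. Otherwise let $z^+$ be the endpoint of a shortest step.
\STATE Compute $\Phi(z^+)$ and the certificate $A\in\partial\Phi(z^+)$ of Lemma \ref{lem:descent}. Record $(z^+,A)$.
\IF{$\Phi(z^+)\le\Phi(\bar z)-\delta$}
\STATE $\bar z\leftarrow z^+$ and $\delta\leftarrow2\delta$ \quad(a \emph{descent round})
\ELSIF{$\Phi(z^+)\le\Phi(\bar z)+\delta$ and $\|A\|^2\le324L\delta/q$}
\STATE $\delta\leftarrow\delta/2$ \quad(a \emph{flat round})
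\ENDIF
\STATE Let $\hat z_k$ be a recorded point with the smallest certificate norm.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each round costs $\mathcal O(n)$ evaluations of component values and partial gradients. Let $\Phi_0$ be the value at the initial anchor, and put $\Delta=\max\{\delta_0,\Phi_0-\underline\Phi\}$.

\begin{theorem}\label{thm:monitor}
Assume (A.1)--(A.3). Let $0<\epsilon\le\sqrt{L\delta_0/q}$ and $\Lambda=\log_2\big(324L\Delta/(q\epsilon^2)\big)$. Let $k_\epsilon$ be the first round whose certificate has norm at most $\epsilon$. There is a deterministic $N_\epsilon$ such that
\[
\E k_\epsilon\le2N_\epsilon+2,\qquad\PP(k_\epsilon>k)\le e^{-k/8}\quad\text{for all integers }k\ge4N_\epsilon .
\]
\begin{itemize}
\item Without further assumptions, $N_\epsilon\le CL\Delta/(\sqrt n\,\epsilon^2)$ for an absolute constant $C$.
\item If \eqref{eq:loj} holds, then for a constant $C_\theta$ depending only on $\theta$,
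\[
N_\epsilon\le C_\theta|V|\cdot\begin{cases}\big(1+\frac{L}{\sqrt n\mu^2}\big)\Lambda,&\theta=1/2,\\[2pt]
\Lambda+\frac L{\sqrt n}\,\mu^{-1/\theta}\epsilon^{-(2\theta-1)/\theta},&\theta\in(1/2,1).\end{cases}
\]
\end{itemize}
\end{theorem}

\begin{proof}
Call a round \emph{useful} if it is a descent round or a flat round. We show that each round is useful with conditional probability at least $1/2$. We then bound the number of useful rounds before $k_\epsilon$ by a deterministic $N_\epsilon$. The bounds on $k_\epsilon$ follow by comparison with fair coin tosses and Hoeffding's inequality.

\emph{Step 1: a round is useful with probability at least $1/2$.}
Put $d=\delta/L$. Both errors start at zero. Their increments at step $l\ge1$ are conditionally centred, with variances at most
\[
\tfrac{L^2}q\|z_l-z_{l-1}\|^2\qquad\text{and}\qquad\tfrac{L^2}q\big(\|x_{l+1}-x_l\|^2+\|y_l-y_{l-1}\|^2\big)
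\]
for $x$ and $y$, respectively.

Retain all $x$-increments with $l<Q$. Retain a $y$-increment if $l<Q$ and $D_l+\|x_{l+1}-x_l\|^2<d$. Each decision is known before the corresponding batch is drawn. The retained increments thus form two martingales, each with total variance at most $L^2d/q$. By Kolmogorov's maximal inequality, with probability at least $1/2$ both have squared norm at most $4L^2d/q$ throughout. We work on this event.

Suppose first that $D_Q\ge d$. Only the last $y$-increment can have been omitted, and its norm is at most $2L\sqrt{D_Q}$. Hence
\[
\textstyle\sum_{l<Q}\|\xi_l\|^2\le8L^2d+16L^2D_Q\le24L^2D_Q .
\]
Lemma \ref{lem:descent} gives $\Phi(z^+)\le\Phi(\bar z)+3LD_Q-4LD_Q\le\Phi(\bar z)-\delta$.

Suppose instead that $D_Q<d$. Then $Q=q$ and no increment was omitted, so $\|\xi_l\|^2\le8L^2d/q$ for all $l<Q$. The shortest step has length at most $\sqrt{d/q}$. Lemma \ref{lem:descent} gives $\Phi(z^+)\le\Phi(\bar z)+\delta$ and $\|A\|\le18L\sqrt{d/q}$. In both cases the round is useful.

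\emph{Step 2: the general count.}
From now on consider only rounds before $k_\epsilon$. Put $\delta_\epsilon=q\epsilon^2/(324L)$, so that $\Lambda=\log_2(\Delta/\delta_\epsilon)\ge8$. Every flat round has $\delta>\delta_\epsilon$. Hence the target always exceeds $\delta_\epsilon/2$, and there are at most $2\Delta/\delta_\epsilon$ descent rounds. Tracking the doublings and halvings of $\delta$ gives
\begin{equation}\label{eq:flats}
\#\{\text{flat rounds}\}\le\#\{\text{descent rounds}\}+\Lambda+1 .
\end{equation}
This proves the first bound on $N_\epsilon$.

\emph{Step 3: the target in a flat round.}
Assume \eqref{eq:loj}. For $r\in[\underline\Phi,\Phi_0]$ define
\[
\rho(r)=\dist(r,V\cup\{\Phi_0\}),\qquad
H(r)=\max\Big\{\delta_\epsilon,\ \min\big\{\rho(r)/2,\ \kappa(\rho(r)/2)^{2\theta}\big\}\Big\},\qquad\kappa=\frac{q\mu^2}{324L}.
\]
We claim that a flat round with anchor value $r$ has $\delta\ge H(r)$. We already know that $\delta>\delta_\epsilon$, so it suffices to treat the case $\delta<\rho(r)/2$. Since $|\Phi(z^+)-r|\le\delta$, we then have $\Phi(z^+)\le\Phi_0$ and $\rho(\Phi(z^+))\ge\rho(r)/2$. By \eqref{eq:loj},
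\[
324L\delta/q\ge\|A\|^2\ge\mu^2(\rho(r)/2)^{2\theta},
\]
which proves the claim.

Call a descent round \emph{short} if $\delta\le H(r)/4$, and \emph{long} otherwise. The range $[\underline\Phi,\Phi_0]$ splits into at most $B:=2|V|+2$ intervals, on each of which $\rho$ is affine with slope $\pm1$.

\emph{Step 4: short rounds.}
Consider the potential $\max\{1,\log_2(H(r)/\delta)\}$, which starts at no more than $\Lambda$. By Step 3, a flat round leaves it equal to $1$. Doubling $\delta$ never increases it, and lowers it by $1$ in a short round.

A change of anchor increases the potential by at most the absolute change in $\log_2H(r)$. The anchor values are non-increasing, and $\delta_\epsilon\le H\le\Delta$. So these changes add up to at most the total variation of $\log_2H$, which is at most $B\Lambda$. There are therefore at most $(B+1)\Lambda$ short rounds.

\emph{Step 5: long rounds.}
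Let $\rho_j=2^j\delta_\epsilon$ for $0\le j\le\lceil\Lambda\rceil$. Divide the range into the set $\{\rho\le\rho_0\}$ and the sets $\{\rho_j/2<\rho\le\rho_j\}$ for $j\ge1$. The $j$th set consists of at most $B$ intervals of length at most $\rho_j$. On it,
\[
H\ge\min\big\{\rho_j/4,\ \max\{\delta_\epsilon,\ \kappa\rho_j^{2\theta}/16\}\big\}.
\]
A long round lowers the anchor value by more than $H(r)/4$. The number of long rounds that start in any one of these intervals is thus at most
\[
17+\frac{C'L}{q}\min\Big\{\frac{\rho_j}{\epsilon^2},\ \frac{\rho_j^{1-2\theta}}{\mu^2}\Big\},
\]
with $C'$ an absolute constant.

For $\theta=1/2$, the minima sum to at most $(\Lambda+2)/\mu^2$. For $\theta>1/2$, split the sum at $\rho_j=(\epsilon/\mu)^{1/\theta}$. Both parts are geometric series, and their total is at most a constant depending on $\theta$ times $\mu^{-1/\theta}\epsilon^{1/\theta-2}$. Multiplying by $B$, adding the short rounds and using \eqref{eq:flats} completes the proof.
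\end{proof}

\begin{corollary}\label{cor:rates}
Assume (A.1)--(A.3) and \eqref{eq:loj}. By Lemma \ref{lem:tame}, the latter holds for some $V,\mu,\theta$ whenever $\Phi$ is semi-algebraic and $\{\Phi\le\Phi_0\}$ is bounded. After $k$ rounds, which cost $\mathcal O(nk)$ component evaluations, the following hold as $k\to\infty$.
\begin{itemize}
\item If $\theta=1/2$, then for an absolute constant $c>0$,
\[
\E\dist(0,\partial\Phi(\hat z_k))=\mathcal O\Big(\exp\Big(-\frac{ck}{|V|\,(1+L/(\sqrt n\mu^2))}\Big)\Big).
\]
\item If $\theta\in(1/2,1)$, then
\[
\E\dist(0,\partial\Phi(\hat z_k))=\mathcal O\Big(\Big(\frac{|V|L\mu^{-1/\theta}}{\sqrt n\,k}\Big)^{\frac{\theta}{2\theta-1}}\Big).
\]
\end{itemize}
\end{corollary}

\begin{proof}
The first recorded certificate $A^\circ$ is deterministic. By Theorem \ref{thm:monitor}, the expectation is at most $\epsilon+\|A^\circ\|e^{-k/8}$ whenever $4N_\epsilon\le k$. Solve this last condition for $\epsilon$ using the bounds on $N_\epsilon$.
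\end{proof}

\begin{remark}
The exponent $\theta/(2\theta-1)$ is the one that gradient descent attains on $|x|^{1/(1-\theta)}$. For $\theta=1/2$, our class contains smooth finite sums under the Polyak--\L ojasiewicz condition. For large $n$ and $L/\mu^2\ge\sqrt n$, every randomized incremental method needs at least a constant times $\sqrt nL\mu^{-2}\log(1/\epsilon)$ component evaluations on that subclass as $\epsilon\to0$ \cite[Theorem 3.3]{ptj}. In this regime, and for fixed $|V|$, Theorem \ref{thm:monitor} has the optimal order.
\end{remark}

\section{Conclusion}

The KL exponent does not control the convergence of SPRING in expectation. On one semi-algebraic problem with exponent $1/2$, the iterates converge linearly almost surely while their mean error decays more slowly than every computable rate. On a one-dimensional double well, SARAH violates any prescribed rate from suitable initial points. With an objective test and a best-point output, the rates given by the two-sided \L ojasiewicz inequality do hold in expectation for stationarity, together with the $\sqrt n$ saving.

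The lower bounds are asymptotic, and the regularizer of Section \ref{sec:main} is artificial, so they do not predict the behaviour of SPRING on a typical imaging problem. We have not determined whether the best iterate of unmodified SPRING satisfies the rates of Corollary \ref{cor:rates}.

\appendix

\section{Steering SAGA}\label{app:saga}

We prove Lemma \ref{lem:steer} for SAGA. We may assume that the flag stays at zero, so that \eqref{eq:select} applies at every step. Write $r$ for the current selector norm and $\varphi_i$ for the stored selectors.

By \eqref{eq:select}, a selector stored $j$ steps ago has norm at most $(2N)^jr$. Sampling each component once therefore leads to a fresh time. This proves Claim 1.

For Claim 2, let $l$ be the component $\{a,b\}$. Fix a cyclic order of the other $n-1$ components, and follow it whenever $l$ is not sampled. Throughout the four stages below, $\|\varphi_i\|\le(2N)^{2n}r$ for all $i\ne l$. The terms of $v_k$ that do not involve $\varphi_l$ thus have total norm at most
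\begin{equation}\label{eq:remainder}
3L(2N)^{2n}r=r/100 .
\end{equation}
When $\varphi_l$ obeys the same bound, $\|v_k\|\le r/100$. In that case the mode does not change and $r$ decreases.

\paragraph{Stage 1}
Sample the other components once each, and then sample $l$. Since we started at a fresh time, $\varphi_l$ obeys the bound during this stage, and the mode remains $a$. At the end, $\varphi_l=r^\circ e_a$ and $r\le r^\circ$. Put $h=\lambda r^\circ/n$. Until $l$ is sampled again,
\[
w=s_k+\gamma h(e_b-e_a)+\gamma u_k,\qquad\|u_k\|\le r/100 .
\]

\paragraph{Stage 2}
Continue without sampling $l$ until the mode changes. In mode $a$ we have $w_a+w_b\ge0.98r$, while every other entry of $w$ is at most $\gamma r/100$. By \eqref{eq:select}, the next mode is $a$ or $b$.

If it is $a$, then $w_a>0$, which requires $2r>\gamma h$. The new norm is then at most $(1-\gamma/2)r$. So the mode changes to $b$ within $1+\lceil(2/\gamma)\log(2n/(\gamma\lambda))\rceil$ steps.

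\paragraph{Stage 3}
Continue for $\lceil2/\gamma\rceil$ more steps without sampling $l$. Now $w_b\ge(1-\gamma/100)r+\gamma h$, and every other entry is at most $\gamma r/100$. So the mode remains $b$.

If $r\le h/2$, the norm increases by at least $\gamma(h-1.01r)/(1+\gamma)\ge\gamma h/4$. If $r\ge h/2$, it remains at least $h/2$. Hence $r\ge h/2$ at the end of this stage.

\paragraph{Stage 4}
Sample $l$. By \eqref{eq:remainder}, $\|v_k\|\le r/100+\sqrt2\,nh\le4nr$, so $\gamma\|v_k\|\le r/4$. By \eqref{eq:select}, the mode remains $b$. Finally, sample the other $n-1$ components. All stored selectors now obey the bound used in \eqref{eq:remainder}, so the mode still remains $b$, and the final time is fresh.

The length of each stage is bounded in terms of $\gamma$ and the fixed objective. This proves Claim 2.\qed

\section{Steering SARAH}\label{app:sarah}

We prove Lemma \ref{lem:steer} for SARAH. Claim 1 holds by definition. For Claim 2, we again assume that the flag stays at zero.

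Begin with a restart at $s=r^\circ e_a$, and put $h=\lambda r^\circ/n$. While the mode remains $a$ and no further restart occurs,
\[
-v_k=\sum_{c\ne a}h_c(e_c-e_a),
\]
where initially every $h_c$ equals $h$. Sampling $\{a,c\}$ at time $k$ lowers $h_c$ by $\lambda(r_{k-1}-r_k)$. Sampling a pair that does not contain $a$ changes nothing.

As long as all $h_c$ lie in $[0,h]$ and the mode remains $a$,
\begin{equation}\label{eq:decrement}
r_k-r_{k+1}=\frac{\gamma}{1+\gamma}\Big(r_k+\sum_{c\ne a}h_c\Big)\in\big[\tfrac\gamma2r_k,\ 2\gamma r^\circ\big].
\end{equation}
In particular, one sample lowers $h_c$ by at most $2\gamma\lambda r^\circ\le h/8$.

\paragraph{Stage 1}
For each $c\notin\{a,b\}$ in turn, sample $\{a,c\}$ until $h_c\le h/2$. All $h_c$ remain in $[0,h]$. Every decrease of $r$ in this stage is charged to one of them, so
\[
r^\circ-r_k\le(N-2)h/\lambda=(N-2)r^\circ/n\le r^\circ/2 .
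\]
Thus $w_a\ge r^\circ/2-\gamma Nh\ge r^\circ/4$, while every other entry is at most $\gamma h\le r^\circ/8$. By \eqref{eq:select}, the mode does remain $a$. By \eqref{eq:decrement}, each step lowers $r$ by at least $\gamma r^\circ/4$, so this stage has $\mathcal O(1/\gamma)$ steps.

\paragraph{Stage 2}
Sample a pair that does not contain $a$ until the mode changes. Now $w_b=\gamma h$, and $w_c\le\gamma h/2$ for $c\notin\{a,b\}$. By \eqref{eq:select}, the next mode is always $a$ or $b$.

Remaining in mode $a$ requires $w_a>0$, and hence $r_k>\gamma h$. It also multiplies $r_k$ by at most $1-\gamma/2$. So the mode changes to $b$ within $1+\lceil(2/\gamma)\log(n/(\gamma\lambda))\rceil$ steps. This proves Claim 2.\qed

\end{document}
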